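\documentclass[letterpaper, 10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf Replanning Intercept Paths by Circular Extrapolation:\\ A Sharp Speed Ratio for Escape at Long Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pursuer with a minimum turn radius can chase a target by extrapolating its path as a circle, flying the optimal intercept path for that circle, and replanning. We ask whether this brings it near every slower target. The motion is planar, the speeds are constant, and the target turns no tighter than the pursuer. The answer changes when the ratio $\nu$ of target speed to pursuer speed crosses an explicit constant $\nu_1\approx0.796$. Below $\nu_1$ the range falls to a bounded multiple of the turn radius, provided replanning is frequent and the initial heading avoids a rear sector. Above $\nu_1$ a distant target escapes, and for an open set of initial positions it can do so on a fixed closed track. The same escapes defeat every deterministic pursuer that is nearly time-optimal whenever the target settles on a circle. A deterministic pursuer that always gets near its target must lose a factor of order $(1-\nu)^{-1/3}$ against some circles, and this order is attained.
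\end{abstract}

\section{INTRODUCTION}

An air vehicle sent after a moving target seldom knows where the target will go. It can, however, measure the target's position, heading and turn rate, and these determine a circle. With this motivation, Manyam, Casbeer, Von Moll and Fuchs \cite{Manyam} posed the Intercepting Target on a Circle Problem (ITOCP), which asks for the fastest curvature-constrained path that meets a circling target with matching heading. They showed that when the pursuer is far enough from the circle, the solution is a Dubins path made of an arc, a straight segment and another arc (CSC).

If the circle is only an extrapolation, the ITOCP has to be solved again as new measurements arrive. We study the resulting closed loop. Every plan is optimal and the pursuer is the faster vehicle, so one might expect the range to shrink. We show that this is guaranteed only if the pursuer is faster by about $26\%$. Otherwise the target can repeatedly begin a turn that it never completes, and the pursuer spends its speed advantage on leading that turn. Straight-line extrapolation has no such weakness, while extrapolation of higher order makes it worse.

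\subsection{Literature}
Shortest paths of bounded curvature were classified by Dubins \cite{Dubins}. Minimum-time interception has been solved for general target motions, both with free final heading \cite{Meyer,Zheng} and with prescribed final heading \cite{ZhengChen,Buzikov}. These works, like \cite{Manyam}, take the target's future path as known. Guidance based on a circular prediction has been designed and tested by simulation, for example in \cite{Zhou}.

Guarantees against arbitrary maneuvers are available for other laws. Pure pursuit and constant-bearing pursuit catch any slower target when the pursuer turns freely \cite{Isaacs,Shneydor}. Recent feedback laws give capture by a Dubins pursuer with a sufficiently large capture radius \cite{Patra}, and directional capture by a pursuer of variable speed \cite{Wang}. A speed advantage of $\sqrt2$ is a classical hypothesis in the analysis of proportional navigation \cite{Guelman}. These laws are not designed to be time-optimal against circles. We know of no earlier result that gives the speed ratio needed by the replanned optimal law, or that decides whether the two kinds of guarantee are compatible. Our formulation of the second question borrows from the consistency--robustness tradeoff for algorithms with predictions \cite{Lykouris} and from adaptive regret \cite{Hazan}.

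Section~\ref{sec:prb} sets up the closed loop. Section~\ref{sec:an} analyzes the replanned paths, Section~\ref{sec:esc} constructs the escapes above the critical ratio, and Section~\ref{sec:cost} bounds the cost of preventing them. Section~\ref{sec:con} concludes.

\section{Problem Description}\label{sec:prb}

We identify the plane with $\mathbb C$ and write $a\cdot b=\re(\bar ab)$ and $a\times b=\im(\bar ab)$. The pursuer $P$ and the target $E$ (the ``rabbit'' of \cite{Manyam}) obey
\begin{align*}
\dot P&=e^{i\psi}, & |\dot\psi|&\le 1/\rho,\\
\dot E&=v=\nu e^{i\chi}, & |\omega|&\le\nu/\rho,\quad \omega=\dot\chi,
\end{align*}
where $0<\nu<1$. Both vehicles thus have minimum turn radius $\rho$. A target path is \emph{admissible} if it obeys these conditions and $\chi$ is continuous and piecewise smooth. Derivatives of $\chi$ are taken from the right.

Write $E-P=Rn$, where $R$ is the range and $n=e^{i\sigma}$ is the line of sight. With $\theta=\chi-\sigma$ and $\gamma=\psi-\sigma$,
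\begin{equation}\label{eq:kin}
\dot R=\nu\cos\theta-\cos\gamma,\qquad|\dot\sigma|\le2/R .
\end{equation}
The letter $K$ denotes sufficiently large constants that depend only on $\nu$.

A \emph{$k$-curve} is a path of speed $\nu$ whose heading is a polynomial in time of degree at most $k$. Lines, circles and clothoids correspond to $k=0,1,2$. Fix update times $0=t_0<t_1<\cdots$ that tend to infinity and have gaps at most $h$. At each update, the \emph{replanner of order $k$} does the following:
\begin{itemize}
\item it predicts the $k$-curve $\hat E(s)$, $s\ge0$, given by the current position and the Taylor polynomial of $\chi$;
\item it finds a path of least duration $s$ that obeys the turn constraint and ends at $\hat E(s)$ with the predicted heading;
\item it follows this plan until the next update.
\end{itemize}
For $k=1$ the second step is the ITOCP. Ties are broken by any fixed rule, and the pursuer may do anything when no optimal plan exists.

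We also consider more general pursuers. A \emph{strategy} is a deterministic rule that assigns a pursuer path of speed at most $1$ to each initial state and admissible target path. Target paths that agree on $[0,t]$ must produce pursuer paths that agree on $[0,t]$. A strategy may have unlimited memory, and it need not obey the turn constraint unless we say so.

For a predicted curve $\hat E$, put $d(s)=|\hat E(s)-P|$. The function $s-d(s)$ has slope between $1-\nu$ and $1+\nu$, so it has a unique zero $T$, and
\[
R/2\le T\le R/(1-\nu).
\]
We call $T$ the \emph{ideal time} and $u=(\hat E(T)-P)/T$ the \emph{ideal heading}. They describe the fastest interception by a pursuer that turns freely.

Let $\lambda\ge1$ and $H>0$. A strategy is \emph{$(\lambda,H)$-efficient of order $k$} if the following holds for every initial state and every $t\ge0$. Suppose the target follows a $k$-curve throughout $[t,t+\lambda T+H]$, where $T$ is the ideal time for that curve at time $t$. Then $R\le H$ at some time no later than $t+\lambda T+H$. Increasing $\lambda$ or $H$ weakens this property.

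Our contributions are the following.
\begin{itemize}
\item We find the exact worst-case range rate of the replanner at long range, for frequent updates and initial headings outside a rear sector. It changes sign at a ratio $\nu_k$, where $\nu_0=1$, $\nu_1\approx0.796$ and $\nu_k\to1/\sqrt2$ (Lemma~\ref{lem:sign}, Theorems~\ref{thm:close} and~\ref{thm:escape}).
\item For $k=1$ and frequent updates, we show that a distant target of any speed escapes if the initial heading is inside the rear sector (Theorem~\ref{thm:rear}).
\item For $\nu>\nu_1$, we construct a closed track that holds off all strategies efficient with $\lambda$ near $1$, for a large disc of initial positions (Theorem~\ref{thm:track}).
\item We show that the least $\lambda$ compatible with always getting near the target has order $(1-\nu)^{-1/3}$ when $k=1$ (Theorem~\ref{thm:cost}).
\end{itemize}

\subsection{Solution Approach}
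The ideal heading depends on the prediction only through the predicted mean velocity $w=(\hat E(T)-E)/T$. Indeed,
\begin{equation}\label{eq:tri}
Rn=T(u-w),\qquad w=vc,\qquad c=\int_0^1e^{ip(x)}dx,
\end{equation}
where $\chi+p(s/T)$ is the predicted heading. Let $W_k$ be the closure of the set of these numbers $c$, over real polynomials $p$ with $\deg p\le k$ and $p(0)=0$. It is a compact subset of the closed unit disc. We have $W_0=\{1\}$, and $W_1$ is the curve
\[
c(\beta)=e^{i\beta}\,\frac{\sin\beta}{\beta},\qquad \beta=\frac{\omega T}2\in\mathbb R .
\]

By \eqref{eq:tri}, $u$ and $w$ have equal components normal to $n$. Since $|w|<1$ and $u\cdot n>w\cdot n$, it follows that $u\cdot n>0$. Hence
\[
u=e^{i\Gamma}n,\qquad\Gamma(\theta,c)=\arcsin\big(\nu\im(e^{i\theta}c)\big).
\]
Conversely, any $p$ can be realized at any $R$ and $\theta$: define $u$ by this formula and take $T=R/|u-vc|$.

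Let $\gamma_+(\theta)$ and $\gamma_-(\theta)$ be the maximum and minimum of $\Gamma(\theta,c)$ over $c\in W_k$. The \emph{rear sector} is the set of headings with $\gamma-\pi\in[\gamma_-(\theta),\gamma_+(\theta)]$ modulo $2\pi$. The largest range rate at an ideal heading is
\[
g_k=\max_{\theta\in\mathbb R,\ c\in W_k}\big(\nu\cos\theta-\cos\Gamma(\theta,c)\big),
\]
and the critical speed ratio turns out to be
\begin{equation}\label{eq:nuk}
\nu_k=\frac{2}{\max_{c\in W_k}\big(|1+c|+|1-c|\big)} .
\end{equation}
For $k=1$ this is a maximum over the single variable $\beta$, and numerical evaluation gives $\nu_1\approx0.7963$.

We will show that the replanner's heading is trapped near $[\gamma_-,\gamma_+]$, which bounds the range rate by about $g_k$. We then show that the target can sustain this rate by flying short pieces of the worst $k$-curve.

One stability fact is used several times. If $P$ is displaced by a distance $a$ relative to the predicted curve, then $d$ changes by at most $a$. So $T$ and $Tu$ change by at most $a/(1-\nu)$, and $u$ changes by at most $Ka/R$.

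\section{Analysis of the Replanned Paths}\label{sec:an}

\begin{theorem}\label{thm:close}
Let $0<\epsilon\le\arccos\nu$ and $h\le\epsilon\rho/K$. Suppose that initially
\begin{equation}\label{eq:front}
\gamma_+(\theta)-\pi+\epsilon\le\gamma\le\gamma_-(\theta)+\pi-\epsilon .
\end{equation}
Against every admissible target path, the replanner of order $k$ satisfies
\[
\dot R\le g_k+\epsilon
\]
at all times $t\ge\pi\rho/(1-\nu)$ that precede the first time with $R\le K\rho/\epsilon$. In particular, if $\nu<\nu_k$ and $\epsilon<|g_k|$, the range falls to $K\rho/\epsilon$ in finite time.
\end{theorem}

Condition \eqref{eq:front} says that the heading avoids the rear sector by a margin $\epsilon$. It holds whenever $|\gamma|\le\pi/2$. The proof uses two lemmas.

\begin{lemma}\label{lem:sign}
The numbers $g_k$ and $\nu-\nu_k$ have the same sign. The sequence $\nu_k$ is nonincreasing, $\nu_0=1$, and for $k\ge1$
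\[
\frac1{\sqrt2}\le\nu_k\le\Big[1+\Big(1-\frac{\pi^2}{8(k+1)^2}\Big)^2\Big]^{-1/2}.
\]
In particular $\nu_1<0.823$, $\nu_2<0.758$ and $\nu_k\to1/\sqrt2$.
\end{lemma}

\begin{proof}
By \eqref{eq:tri}, $g_k$ is the maximum of $(v-u)\cdot(u-w)/|u-w|$ over $|u|=1$ and $w\in vW_k$. The numerator equals
\[
\tfrac14|v-w|^2-\big|u-\tfrac12(v+w)\big|^2 .
\]
Its maximum over $u$ is $\frac14\big(|v-w|^2-(2-|v+w|)^2\big)$, which has the sign of $|v-w|+|v+w|-2$. This proves the first claim.

The sets $W_k$ increase with $k$, and $|1+c|+|1-c|\le2\sqrt2$ on the unit disc. It remains to prove the upper bound. With $L_j$ the Legendre polynomials, let
\[
q(x)=(k+1)^{-2}\sum_{j=0}^k(2j+1)L_j(1-2x).
\]
Then $q(0)=1$ and $\int_0^1q^2=(k+1)^{-2}$. For $p=\frac\pi2(1-q)$,
\[
\im c=\int_0^1\cos\frac{\pi q}2\ge1-\frac{\pi^2}{8(k+1)^2}.
\]
Finally, $|1+c|+|1-c|=|1+c|+|1-\bar c|\ge2|1+i\im c|$.
\end{proof}

The next lemma describes a single plan. Its first part is the intermediate value argument of \cite{Manyam}. We repeat it because an extrapolated circle may pass close to the pursuer, which the hypothesis of \cite{Manyam} excludes.

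\begin{lemma}\label{lem:plan}
If $R\ge K\rho$ at an update, an optimal plan exists and lasts at most $T+15\rho/(1-\nu)$. Every optimal plan is a CSC path. Its segment has length at least $R/4$ and direction within $K\rho/R$ of $u$, and its first arc turns through at most $\pi+K\rho/R$.
\end{lemma}

\begin{proof}
Let $D(s)$ be the length of a shortest path with turn radius at least $\rho$ to the predicted configuration at time $s$. The CSC path with two left turns always exists, so
\begin{equation}\label{eq:D}
d\le D\le d+2\rho+4\pi\rho<d+15\rho .
\end{equation}
By Dubins' theorem \cite{Dubins}, every shortest path has type CSC or CCC, with arcs of radius $\rho$ and possibly some empty pieces. On $I=[T,T+15\rho/(1-\nu)]$ we have $d>6\rho$. There the type is CSC and the segment has positive length.

The function $D$ is lower semicontinuous by the Arzel\`a--Ascoli theorem. It is upper semicontinuous on $I$, since we can move the last arc by a small rigid motion and replace the segment by a cubic of small curvature. Now $D(s)>s$ for $s<T$, $D(T)\ge T$, and $D(s)<s$ at the right end of $I$. So the first $S$ with $D(S)\le S$ lies in $I$ and has $D(S)=S$. The optimal plans are exactly the shortest paths to that configuration. The segment of such a path, viewed as a vector, differs from $Tu$ by at most $4\rho+15\rho/(1-\nu)$. This gives its length and direction.

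Suppose the first arc turns through $\pi+\phi$ with $0<\phi<\pi$, and let $e$ be the direction of the segment. The length of the arc exceeds its advance along $e$ by $\rho(\pi+\phi+\sin\phi)$. Turning the other way to the direction $e$ has excess $\rho(\pi-\phi-\sin\phi)$, and ends within $4\rho$ of the line of the segment. From there, a cubic graph with slope $O(\rho/R)$ and curvature $O(\rho/R^2)$ rejoins the path at the end of the segment, with excess $O(\rho^2/R)$. Optimality forces $2\rho\phi\le K\rho^2/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:close}]
Since $|c|\le1$,
\[
|\partial_\theta\Gamma|=\frac{\nu|\re(e^{i\theta}c)|}{\sqrt{1-\nu^2(\im(e^{i\theta}c))^2}}\le\nu .
\]
Thus $\gamma_\pm$ are $\nu$-Lipschitz. By \eqref{eq:kin}, the angles $b_\pm=\sigma+\gamma_\pm(\theta)$ move at speed at most $\nu^2/\rho+4/R\le\nu/\rho$.

Put $\eta=\epsilon/3$ and $J(t)=[b_--\eta,b_++\eta]$. Choose $K$ so that $h/\rho$ and the angular errors in Lemma~\ref{lem:plan} are at most $\eta/2$. Throughout $[t_j,t_{j+1})$, the direction $\psi_j$ of the planned segment then lies in $J(t)$. The pursuer never reaches the last arc of a plan, because the segment is longer than $h$.

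Consider the band
\[
b_++\eta<\psi<b_-+\pi-2\eta .
\]
It has positive width, because $b_+-b_-\le2\arcsin\nu$. In this band $0<\psi-\psi_j<\pi-\eta$, so the pursuer is on its first arc. A left turn would have more than $\pi+\eta$ still to go, contrary to Lemma~\ref{lem:plan}. Hence $\dot\psi=-1/\rho$, and $\psi$ decreases relative to both ends of the band at rate at least $(1-\nu)/\rho$. The symmetric statement holds in the band $b_+-\pi+2\eta<\psi<b_--\eta$.

By \eqref{eq:front}, $\psi$ starts in $J$ or in one of the two bands. It therefore enters $J$ within time $\pi\rho/(1-\nu)$ and stays there. On $[\gamma_-,\gamma_+]$ the cosine is least at an endpoint, so \eqref{eq:kin} gives $\dot R\le g_k+\eta$. Lemma~\ref{lem:sign} gives the last assertion.
\end{proof}

\subsection{The rear sector}
For $k=0$ the rear sector is a single heading. For $k=1$, the origin is interior to the triangle with vertices $c(0)$ and $c(\pm3\pi/4)$. So there is $m=m(\nu)>0$ with $\gamma_-\le-m$ and $\gamma_+\ge m$ for all $\theta$. Inside this sector the target can make the plans alternate between left and right turns, and the pursuer never turns around.

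\begin{theorem}\label{thm:rear}
Let $k=1$ and $0<\nu<1$. Fix initial angles with $\gamma_-(\theta)<\gamma-\pi<\gamma_+(\theta)$. If $h/\rho$ and $\rho/R(0)$ are small enough, there is an admissible target path, depending on the update times, against which the replanner has
\[
R(t)\ge R(0)-8\rho+\tfrac12(1-\nu)t\quad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Put $y=\gamma-\pi$. Choose $0<\eta\le m/4$ so that $\cos\eta\ge(1+\nu)/2$ and, initially, $\gamma_-+4\eta\le y\le\gamma_+-4\eta$. Let $h\le\eta\rho/2$.

At each update the target selects a turn rate for which $\Gamma=\gamma_+(\theta)$ if $y\ge0$, and $\Gamma=\gamma_-(\theta)$ if $y<0$. It holds this rate until the next update. The corresponding $\beta$ satisfies $|\beta|\le1/|c|\le1/\sin m$. Hence, as long as $R\ge R(0)/2$, the rates $|\omega|$, $|\dot\sigma|$ and $|\dot\theta|$ are at most $K/R(0)$. Take $R(0)$ so large that the path is admissible, $|\dot\sigma|\le1/(2\rho)$, $|\dot\theta|\le\eta/(\pi\rho)$, and the angular errors in Lemma~\ref{lem:plan} are at most $\eta$.

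Suppose that at an update
\begin{equation}\label{eq:margin}
\gamma_-(\theta)+3\eta\le y\le\gamma_+(\theta)-3\eta .
\end{equation}
If $y\ge0$, the planned segment has direction $\psi_j$ with $1<\psi-\psi_j\le\pi-2\eta$. By Lemma~\ref{lem:plan}, the pursuer turns right until the next update. If $y<0$, it turns left. In both cases $\dot y$ initially points toward zero and keeps its sign until the next update, with $1/(2\rho)\le|\dot y|\le2/\rho$.

As $|y(0)|<\pi/2$, $y$ moves monotonically to zero within time $\pi\rho$. Meanwhile $\theta$ changes by at most $\eta$, so \eqref{eq:margin} persists. From then on $|y|\le2h/\rho\le\eta$, which implies \eqref{eq:margin} for every $\theta$. The range loses at most $2\pi\rho$ up to time $\pi\rho$. Afterwards $\dot R\ge\cos\eta-\nu\ge(1-\nu)/2$. In particular, $R\ge R(0)/2$ never fails.
\end{proof}

\section{Escape Paths}\label{sec:esc}

The next two theorems apply to all efficient strategies. By Lemma~\ref{lem:eff} below, these include the replanner with any $h$ and any initial heading. Thus the rate $g_k$ and the ratio $\nu_k$ in Theorem~\ref{thm:close} are sharp.

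\begin{theorem}\label{thm:escape}
Given $k$, $\nu$ and $0<\epsilon<1$, there is $\lambda>1$ such that for every $H$ there is $R_1$ with the following property. For every $(\lambda,H)$-efficient strategy of order $k$ and every initial state with $R(0)\ge R_1$, some admissible target path gives
\begin{equation}\label{eq:esc}
R(t)\ge(1-\epsilon)R(0)+(g_k-\epsilon)t
\end{equation}
until the range first falls below $R_1$. If $\nu>\nu_k$ and $\epsilon<g_k$, then \eqref{eq:esc} holds for all $t\ge0$.
\end{theorem}

A target that only wishes to keep its distance need not watch the pursuer or leave a bounded region.

\begin{theorem}\label{thm:track}
Let $\nu>\nu_1$. There is $\lambda>1$ such that for all $H$ and $L$ there are a periodic admissible target path, made of circular arcs, and a disc of radius $L$ with the following property. Every $(\lambda,H)$-efficient strategy of order $1$ that starts in the disc has $R(t)>L$ for all $t\ge0$.
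\end{theorem}

Both proofs rest on the fact that an efficient pursuer must commit to the ideal heading at once.

\begin{lemma}\label{lem:eff}
The replanner of order $k$ is $(1,H)$-efficient of order $k$ with $H=K(\rho+h)$.
\end{lemma}

\begin{proof}
Let the target follow a $k$-curve from time $t$, and assume $R(t)>H$. An update occurs within time $h$, and Lemma~\ref{lem:plan} applies there. A delay of at most $h$ and a displacement of at most $h$ postpone the ideal interception by at most $2h/(1-\nu)$. So the plan ends by time $t+T+(2h+15\rho)/(1-\nu)$. Each later update predicts the same curve. The remainder of the current plan is then feasible and optimal, so the interception time does not change.
\end{proof}

\begin{lemma}\label{lem:commit}
Let a strategy be $(\lambda,H)$-efficient of order $k$, and let $R>H$ on $[0,t]$. Consider a $k$-curve that continues the target's path admissibly for time $\lambda T+H$, where $T$ and $u$ are its ideal time and heading. If the target follows this curve on $[t,t+s]$ with $s\le T$, then
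\[
|P(t+s)-P(t)-su|\le\sqrt{2s\Delta},
\]
where $\Delta=4(\lambda-1)T+5H/(1-\nu)$.
\end{lemma}

\begin{proof}
The position $P(t+s)$ does not depend on what the target does later. We may therefore assume that it stays on the curve for time $\lambda T+H$. Then $|P(t+S)-\hat E(S)|\le H$ for some $S\in(0,\lambda T+H]$. This gives $d(S)\le S+H$, and hence
\[
|S-T|\le(\lambda-1)T+H/(1-\nu).
\]
The function $\ell(x)=x-u\cdot(P(t+x)-P(t))$ is nondecreasing and $2$-Lipschitz. Since $\hat E(T)=P(t)+Tu$, we have $\ell(S)\le2|S-T|+H$. Therefore $\ell(s)\le\ell(T)\le4|S-T|+H\le\Delta$. Finally, $|P(t+s)-P(t)|\le s$ gives $|P(t+s)-P(t)-su|^2\le2s\,\ell(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Choose an angle $\theta_0$ and a polynomial $p$, with corresponding $c$, such that
\[
\nu\cos\theta_0-\cos\Gamma(\theta_0,c)\ge g_k-\epsilon/4 .
\]
Constants $C$ below depend only on $\nu$ and $p$. Let $\delta\le1/4$ and $\lambda\le2$.

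The target moves in stages. Let $R\ge R_1$ and $n$ be the range and line of sight at the start of a stage, and set
\[
v=\nu e^{i\theta_0}n,\quad u=e^{i\Gamma(\theta_0,c)}n,\quad T=R/|u-vc| .
\]
The target first turns to the velocity $v$, in time at most $\pi\rho/\nu$. It then flies with heading $\arg v+p(s/T)$ for $0\le s\le\delta R$. For large $R_1$ the stage lasts less than $R/3$, so the range stays above $R/3>H$.

The first turn changes $E-P$ by at most $C\rho$. After it, the true ideal time and heading are within $C\rho$ of $T$ and $C\rho/R$ of $u$. The chosen curve has turn rate at most $C/R$ for $s\le4T$, so Lemma~\ref{lem:commit} applies when $R_1$ is large. The target's displacement along the curve is within $Cs^2/R$ of $sv$. Projecting $E-P$ on $n$, we find that the range at time $a$ into the stage is at least
\[
R+\Big(g_k-\frac\epsilon4\Big)a-CR\Big(\delta^2+\frac\rho R+\sqrt{\lambda-1+H/R}\Big).
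\]
Choose $\delta$, then $\lambda$, then $R_1$, so that the subtracted term is at most $\epsilon\delta R/4$. Only $R_1$ depends on $H$.

A stage lasts at least $\delta R$, so the mean range rate over it is at least $g_k-\epsilon/2$. Thus $R(t)\ge R(0)+(g_k-\epsilon/2)t$ at the start of each stage. Within a stage, the further loss is at most $\epsilon\delta R/4\le\epsilon(R(0)+2t)/16$. This proves \eqref{eq:esc} for as long as the stages begin at range $R_1$ or more. If $\epsilon<g_k$, they always do.
\end{proof}

\subsection{A closed track}
Consider a target with heading $0$ and turn rate $1$. Let $u(z)$ be the ideal heading when $E-P=z\ne0$. It is smooth in $z$ by the implicit function theorem. Suppose the target almost always shows this left turn, while short right turns give it a mean turn rate $-\Omega$. In the target's frame, the relative position should then follow the field $f$ of the next lemma, which is proved in the Appendix.

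\begin{lemma}\label{lem:sink}
If $\nu>\nu_1$, there are $\Omega>0$ and $z_0\ne0$ such that
\[
f(z)=\nu-u(z)+i\Omega z
\]
vanishes at $z_0$, and both eigenvalues of $Df(z_0)$ have negative real part.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Lyapunov's equation for $Df(z_0)$ gives an inner product, its norm $\|\cdot\|$, and $b,r>0$ such that
\[
\langle z-z_0,f(z)\rangle\le-2b\|z-z_0\|^2
\]
on $B=\{\|z-z_0\|\le r\}$, with $0\notin B$. For all small $\delta>0$ it follows that
\begin{equation}\label{eq:contr}
\|z+\delta f(z)-z_0\|\le(1-b\delta)r,\qquad z\in B .
\end{equation}

Let $N$ be a large integer, $\delta=2\pi/(N\Omega)$, and $M$ a large scale. One stage of the track is a left turn at rate $1/M$ for time $\delta M$, followed by a right turn of radius $\rho$ through the angle $(1+\Omega)\delta$. A stage moves the target's configuration by a rigid motion with rotation angle $-2\pi/N$. Hence the track closes after $N$ stages.

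Put $z=e^{-i\chi}(E-P)/M$ at the start of a stage. Suppose that $z\in B$ and that $R>H$ so far. By scaling, the ideal heading is $e^{i\chi}u(z)$, and the ideal time lies between $\delta M$ and $KM$. Lemma~\ref{lem:commit} shows that the value of $z$ at the start of the next stage is
\[
e^{i\Omega\delta}\big(z+\nu\delta\,c(\delta/2)-\delta u(z)\big)+\xi
=z+\delta f(z)+O(\delta^2)+\xi,
\]
where $|\xi|\le K(\sqrt{\lambda-1+H/M}+\rho/M)$. These estimates are uniform on $B$.

Choose $N$, then $\lambda$, then $M$, so that the two error terms have total norm at most $b\delta r$. By \eqref{eq:contr}, the new value lies in $B$. During the stage,
\[
R\ge M\big(\min\nolimits_B|z|-2\delta\big)-K\rho,
\]
which exceeds $H$ and $L$ for large $N$ and $M$. Induction covers all stages. The allowed initial positions form the ellipse $E(0)-Me^{i\chi(0)}B$, which contains a disc of radius $L$ when $M$ is large.
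\end{proof}

Evaluating the formulas gives a picture of both escapes. At $\nu=\nu_1$ the maximum in \eqref{eq:nuk} occurs at $\beta\approx0.996$. The target heads about $13^\circ$ off the line of sight and shows a circle of radius about $0.73R$, so that the pursuer leads by about $39^\circ$.

At $\nu=0.85$ the construction in the Appendix gives $\Omega\approx0.192$ and $|z_0|\approx2.79$. The track is a circle with shallow scallops. In units of its radius, the scallops have radius about $0.19$. The pursuer is drawn onto a concentric orbit of radius about $1.18$, at a range of about $0.63$.

\section{Cost of a Guaranteed Approach}\label{sec:cost}

In this section $k=1$. Call a $(\lambda,H)$-efficient strategy \emph{safe} if it brings the range to $H$ or less from every initial state and against every admissible target path. Let $\Lambda(\nu)$ be the infimum of the $\lambda\ge1$ for which, for some $H$, there is a safe $(\lambda,H)$-efficient strategy that flies at unit speed and obeys the turn constraint.

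\begin{theorem}\label{thm:cost}
We have $\Lambda(\nu)=1$ for $\nu<\nu_1$ and $\Lambda(\nu)>1$ for $\nu>\nu_1$. For all $0<\nu<1$,
\[
\tfrac1{10}(1-\nu)^{-1/3}\le\Lambda(\nu)\le81(1-\nu)^{-1/3}.
\]
The lower bounds hold even without the pursuer's turn constraint.
\end{theorem}

Write $\zeta=1-\nu$. The upper bound comes from intercept paths along which the range always decreases.

\begin{lemma}\label{lem:mono}
Let the target follow a circle or a line. A pursuer of unit speed that turns freely can meet it within time $32\zeta^{-1/3}T$ while keeping $\dot R\le-\zeta$.
\end{lemma}

\begin{proof}
By symmetry let $\omega\ge0$. In constant-bearing pursuit \cite{Shneydor}, the pursuer matches the target's velocity normal to $n$ and closes with its remaining speed. Then $\dot\theta=\omega$ and $\dot R=-V(\theta)$, where
\[
V(\theta)=\sqrt{1-\nu^2\sin^2\theta}-\nu\cos\theta\ge\zeta .
\]
With $x_+=\max(x,0)$,
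\begin{equation}\label{eq:V}
\frac1{V}=\frac{\sqrt{1-\nu^2\sin^2\theta}+\nu\cos\theta}{1-\nu^2}
\le\frac1{\sqrt\zeta}+\frac{2(\cos\theta)_+}{\zeta}.
\end{equation}
Also $\int_0^{2\pi}V\ge\int_0^{2\pi}|\cos\theta|\,d\theta=4$. Counting revolutions of $\theta$, we see that constant-bearing pursuit takes at most
\begin{equation}\label{eq:cb}
2\pi/\omega+\pi R/2\le2\pi/\omega+\pi T .
\end{equation}
If $\beta=\omega T/2\ge\zeta^{1/3}$, this is at most $2\pi\zeta^{-1/3}T$ and we are done.

Otherwise, fly the ideal heading for as long as it gives $\dot R<-\zeta$. During this phase $T$ decreases at unit rate and $\beta$ does not increase. If the phase ends before interception, switch to constant bearing. It suffices to prove the bound from the switch onward, using the values at that instant. There $(u-v)\cdot n\le\zeta$, so \eqref{eq:tri} gives
\begin{align*}
R/T&\le\zeta+\nu\cos\theta\,\re(1-c)+\nu\sin\theta\,\im c\\
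&\le2\zeta^{2/3}+\zeta^{1/3}(\sin\theta)_+ .
\end{align*}
Here we used $0\le\re(1-c)\le\beta^2$ and $0\le\im c\le\beta$. If $\sin\theta\le0$, the remaining time is at most $R/\zeta\le2\zeta^{-1/3}T$.

If $0<\theta<\pi$, then $R\le3\zeta^{1/3}T$. Projecting \eqref{eq:tri} on the target's heading also gives
\[
R\cos\theta\le T(1-\nu\re c)\le2\zeta^{2/3}T .
\]
During the target's next quarter turn, $(\cos\theta)_+$ does not increase. Put $\tau=7\zeta^{-1/3}T$. By \eqref{eq:V}, either interception occurs within time $\tau$, or the quarter turn takes less than $\tau$. In the second case \eqref{eq:cb} is at most $4\tau+\pi T\le32\zeta^{-1/3}T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\emph{The threshold.} If $\nu>\nu_1$, Theorem~\ref{thm:escape} gives $\Lambda>1$. If $\nu<\nu_1$, let the pursuer first turn until $\gamma=0$. This takes at most $2\pi\rho$ unless the range has already fallen to $4\rho$. It then runs the replanner with small $h$. For large $H$, this strategy is safe by Theorem~\ref{thm:close}. It is $(1,H)$-efficient by the proof of Lemma~\ref{lem:eff}, with the initial turn counted as one update gap.

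\emph{The lower bound.} Let a strategy be $(\lambda,H)$-efficient with $\lambda\le\zeta^{-1/3}/10$, and let $R(0)$ be large. In each stage the target first turns until $\theta=0$. At long range this takes at most $2\pi\rho/\nu$. Let $r$ be the range at that moment. The target then circles with $\omega=\zeta/r$ until the range reaches $2r$.

Put $s_1=28^{1/3}\zeta^{-2/3}r$. We have $\omega s_1/2<1.6$, and $\sin\beta/\beta\le1-\beta^2/7$ for $0<\beta\le1.6$. Hence
\[
d(s_1)\le r+s_1-\omega^2s_1^3/28=s_1 .
\]
So $T\le s_1$, and $\lambda T\le0.31r/\zeta$.

The quantity $x=e^{i\chi}\cdot(E-P)$ starts at $r$. While $R\le2r$, it satisfies $\dot x\ge\nu-1-\omega R\ge-3\zeta$. Until the range doubles or the time $\lambda T+H$ elapses, we therefore have
\[
R\ge x\ge0.07r-3H>H .
\]
Efficiency forces the range to double first. The next stage has a larger $r$, since $2r-4\pi\rho/\nu>r$, and each stage lasts at least $r/2$. Thus $R>H$ forever, and the strategy is not safe.

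\emph{The upper bound.} We steer by an auxiliary point, in the spirit of control with a guide \cite{KS}. The point $Q$ starts at $P(0)$, turns freely, and has speed at most $\mu=(1+\nu)/2$. At each multiple of $h=\zeta\rho/4$, it plans a fastest path to meet the target on the extrapolated circle, subject to $|\hat E(s)-Q(s)|+\zeta s/2$ being nonincreasing. It follows this plan until the next update, and waits if the plan ends early.

Let $T_Q$ be the ideal time from $Q$ at unit speed. The ideal time at speed $\mu$ is at most $2T_Q$, because $T_Q+\nu T_Q=2\mu T_Q$. Apply Lemma~\ref{lem:mono} with time rescaled. Since $\mu-\nu=\zeta/2$ and $1-\nu/\mu\ge\zeta/2$, it supplies a feasible plan of duration at most
\[
32(2/\zeta)^{1/3}\cdot2T_Q\le81\zeta^{-1/3}T_Q .
\]
A fastest plan then exists by the Arzel\`a--Ascoli theorem. While the target stays on one circle, the remainder of each plan stays feasible, so the meeting time never increases.

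An arbitrary admissible target departs from its extrapolation by at most $h^2/\rho=\zeta h/4$ between updates. So $|E-Q|$ falls by at least $\zeta h/4$ per update for as long as it exceeds $2h$.

The pursuer follows $Q$ in legs. Each leg is a shortest path to the position that $Q$ had when the leg began, followed by one full circle of radius $\rho$. By \eqref{eq:D}, the durations satisfy $\tau_0=2\pi\rho$ and $2\pi\rho\le\tau_{j+1}\le\mu\tau_j+22\rho$. Hence $\tau_j\le44\rho/\zeta$, and $|P-Q|\le132\rho/\zeta$ at all times.

Consequently, if the target settles on a circle at time $t$, the value of $T_Q$ at the next update exceeds the pursuer's ideal time at $t$ by at most a constant depending on $\nu$ and $\rho$. For large $H$, the strategy is safe and $(81\zeta^{-1/3},H)$-efficient.
\end{proof}

\section{CONCLUSIONS}\label{sec:con}
We analyzed the closed loop obtained by solving the ITOCP repeatedly against a slower target that turns no tighter than the pursuer. With frequent updates and an initial heading outside the rear sector, the pursuer closes from long range if $\nu<\nu_1\approx0.796$, and the target can escape if $\nu>\nu_1$. No deterministic law removes this failure while remaining nearly optimal against circles, and the unavoidable loss has order $(1-\nu)^{-1/3}$.

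The positive results bring the pursuer within a bounded multiple of $\rho$. They do not treat the final approach to a maneuvering target. We have also not decided the case $\nu=\nu_1$, the headings on the boundary of the rear sector, or the exact value of $\Lambda(\nu)$ above the threshold.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:sink}]
Here $v=\nu$, $T=2\beta$ and $w=\nu c(\beta)$. Write $u=e^{i\phi}$. Then
\[
z=Tu-\nu\int_0^Te^{is}ds,
\]
and $(T,\phi)$ are smooth coordinates on $z\ne0$, with
\[
\partial_Tz=a:=u-\nu e^{iT},\qquad\partial_\phi z=iTu .
\]
Note that $a\times iu=a\cdot u>0$. Define
\[
F=z\cdot(v-u)=T\big(u\cdot(v+w)-1-v\cdot w\big).
\]
For fixed $T$, $F$ is greatest at $u=(v+w)/|v+w|$. This greatest value is a smooth positive multiple of
\begin{equation}\label{eq:G}
|v+w|^2-(1+v\cdot w)^2=\nu^2G(\beta)-(1-\nu^2),
\end{equation}
where $G(\beta)=\beta^{-2}\sin^2\beta\,(1-\nu^2\cos^2\beta)$.

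\emph{The equilibrium.} Since $g_1>0$, \eqref{eq:G} is positive for some $\beta$. We may take $\beta\in(0,\pi)$, because $G$ is even and $G(\beta+\pi)\le G(\beta)$ for $\beta\ge0$. As $G(\pi)=0$, \eqref{eq:G} vanishes at some larger $\beta_0<\pi$. On $(0,\pi)$,
\[
\frac{G'}{2G}=\frac{\nu^2\sin\beta\cos\beta}{1-\nu^2\cos^2\beta}-\Big(\frac1\beta-\cot\beta\Big).
\]
This is negative on $[\pi/2,\pi)$. On $(0,\pi/2)$ it has the sign of
\[
\frac{\nu^2}{1-\nu^2\cos^2\beta}-\frac{1/\beta-\cot\beta}{\beta}\cdot\frac{2\beta}{\sin2\beta}.
\]
The first term strictly decreases. Both factors of the second term are positive and increasing, the first of them because it has positive Taylor coefficients. So once $G'$ is negative, it stays negative up to $\pi$. Since $G$ has decreased before $\beta_0$, we get $G'(\beta_0)<0$.

Let $z_0$ be the point with $T=2\beta_0$ and $u=(v+w)/|v+w|$. At this point
\[
F=0,\qquad\partial_\phi F=0,\qquad\partial_TF<0 .
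\]
The first equation says that $u-v=i\Omega z_0$ for a real $\Omega$, so $f(z_0)=0$. Moreover,
\[
\Omega|z_0|^2=z_0\times(u-v)=T\,(v\times w)\Big(\frac2{|v+w|}-1\Big)>0,
\]
because $v\times w=\nu^2\sin^2\beta_0/\beta_0$ and $|v+w|<2$.

\emph{Stability.} Let $A=Df(z_0)$. In the basis $(a,iu)$, the derivative of $u(z)$ is diagonal with entries $0$ and $1/T$. Multiplication by $i\Omega$ has zero trace, so $\operatorname{tr}A=-1/T<0$.

Differentiating $z\cdot f=F$ at $z_0$ gives $z_0\cdot A(iu)=0$ and $z_0\cdot Aa=\partial_TF$. Thus $A(iu)=\kappa\,iz_0$ for a real $\kappa$. We also have $A(iu)=-iu/T-\Omega u$. Taking the inner product with $iu$ gives $-1/T=\kappa T(1-u\cdot w)$, so $\kappa<0$. Finally,
\[
(a\times iu)\det A=Aa\times A(iu)=\kappa\,\partial_TF>0 .
\]
Hence $\det A>0$, and both eigenvalues have negative real part.
\end{proof}

\end{document}
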